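# Dictionaries for $\ell_\infty$ attacks: The exact limit of the block-sparse attack model

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-sparse methods for reverse engineering adversarial attacks assume that the attacks of each type lie in a few low-dimensional subspaces. We determine how nearly this can hold for the sign-gradient ($\ell_\infty$) attack, optimizing over all dictionaries. For any network on high-dimensional inputs with a Gaussian first layer of width $k$, we reduce the problem to vector quantization of the gradient. For isotropic gradients, the best $e^{Rk}$ subspaces of dimension between $k^d$ and $o(k^{d+1})$ explain asymptotically the fraction
$$\sum_{i=0}^{d}\frac{e^{-2Ri}}{i!}\,f^{(i)}(1-e^{-2R}),\qquad f=\tfrac2\pi\arcsin,$$
of the energy of the attack. For a two-class ReLU network with $2^k$ linear regions, one subspace contains every $\ell_2$ attack, but fitting the $\ell_\infty$ attacks takes $2^{k-o(k)}$ subspaces of polynomial dimension. We also show that the known recovery conditions for $\ell_2$ attacks can force the regularized block-sparse program to miss almost every $\ell_\infty$ attack. This obstruction lasts until the blocks have dimension of order $k^3$, and that order is sharp.

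## 1 Introduction

Reverse engineering an adversarial example $x'=x+\delta$ means recovering the clean signal $x$ and the type of the attack $\delta$. Thaker, Giampouras and Vidal [1] gave recovery guarantees for this task. They place the signal and the attack in subspaces spanned by blocks of a dictionary, and solve a block-sparse convex program. They prove that the program selects the right blocks when the subspaces are well separated.

These guarantees apply to an attack that lies in the span of its block. The justification in [1] is that the loss gradients on a linear region of a ReLU network lie in a low-dimensional subspace. This covers the $\ell_2$ attack, which is a multiple of the gradient. The $\ell_\infty$ attack is the coordinatewise sign of the gradient, and the sign map does not preserve subspaces. One may hope to repair the model with larger blocks, more blocks, learned atoms or an approximate fit. This paper computes how much such repairs can achieve.

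**Challenges.** A bound for every dictionary faces three difficulties.

1. The block is selected after the attack is seen. Spectral bounds for a single subspace can be applied to the sum of all blocks, but that sum may be the whole input space.
2. The blocks may depend arbitrarily on the weights of the network and on the data.
3. An exact answer must account for attacks that are only partly explained by a block.

**Paper contributions.** First, we prove an inverse theorem and its converse (Theorem 4.1). Every subspace has a small set of gradient directions attached to it. The energy it explains in an attack is at most an explicit function of the correlation between the gradient and that set, and this function is attained. The later layers, the loss and the data are arbitrary.

Second, we obtain the exact tradeoff between the number of blocks, their dimension and the explained energy for two classifiers that satisfy the signal model of [1] (Theorem 4.3). With $e^{o(k)}$ blocks of dimension $o(k^3)$, no dictionary explains more than $2/\pi+o(1)$ of a typical $\ell_\infty$ attack. The $\ell_2$ block alone already explains that much.

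Finally, we turn to the regularized program of [1], with the penalty at the scale of the attack (Theorem 5.2). Suppose a dictionary of the above size satisfies either recovery condition of [1] for $\ell_2$ attacks, with a fixed margin. Then on almost every $\ell_\infty$ attack, the program sets all $\ell_\infty$ blocks to zero. A single block of dimension $\binom{k+2}{3}$ removes this obstruction.

## 2 Related Work

**Structured models of attacks.** The follow-up work [2] replaces the signal dictionary of [1] by a generative model and keeps the attack dictionary. Liu et al. [3] derive low-dimensional structure in perturbations from the rank of the Jacobian. Both arguments for low dimension concern the gradient. We know of no earlier bound on how well an arbitrary union of subspaces fits its sign.

**Approximation of neurons by subspaces.** An $\ell_\infty$ attack can be viewed as a threshold neuron evaluated at the rows of the weight matrix. Ghorbani, Mei, Misiakiewicz and Montanari [4] showed that a random-feature space of dimension between $k^{d+\varepsilon}$ and $k^{d+1-\varepsilon}$ captures just the Hermite components of degree at most $d$ of a neuron. This is the value of our formula at $R=0$. Lower bounds for an arbitrary single subspace appear in [5, 6]. Approximation by a union of subspaces is measured by Temlyakov's nonlinear widths [7], whose decay rates are compared with entropy numbers in [8]. We find the exact high-dimensional limit for exponentially many arbitrary subspaces. It joins the staircase of [4] to Shannon's rate-distortion function [9].

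**Covers for near-zero sets.** The closest structural result is due to Diakonikolas and Kane [10]. In dual form, it says that the unit vectors $v$ with $v^{\otimes j}$ sufficiently near an $m$-dimensional subspace have an $\varepsilon$-cover of size $(m/\varepsilon)^{O_j(m^{1/j})}$. The exponent in Theorem 4.1(a) is the same as theirs. What we add is the optimal bound on the projected energy at every distance from the cover.

**Borrowed tools.** We use Eldan's measure decomposition [11] in the Gaussian-channel form of El Alaoui and Montanari [12]. We also use the observation that the estimation error in this channel has Gaussian moment bounds [13]. Appendix B uses random Fourier features [14] and balances isoperimetry against a parameter count, as in [15]. Treating the sign as a linear map plus noise is standard for the Lasso with one-bit observations [16], and our support argument is a primal-dual witness [17].

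## 3 Block-sparse model of $\ell_\infty$ attacks

Throughout, $k\ge2$, $\mathbb S$ is the unit sphere of $\mathbb R^k$, and $\Pi_H$ is the orthogonal projection onto $H$. Logarithms are natural, and $\operatorname{sign}(0)=1$.

### 3.1 Networks, attacks and explained energy

Let $W\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. Consider any classifier that depends on its input $x\in\mathbb R^n$ only through $W^\top x$. A nonzero loss gradient is then a positive multiple of $Wv$ for some $v\in\mathbb S$. Let $\nu$ be the law of $v$ at a random test point. It may depend on $W$. The one-step attacks of [1] are
$$\delta_2=\epsilon\,\frac{Wv}{\|Wv\|},\qquad \delta_\infty=\epsilon\operatorname{sign}(Wv).$$
All $\ell_2$ attacks lie in $\mathcal V=\operatorname{range}(W)$.

We will also need a nonlinearity other than the sign. Call $\sigma:\mathbb R\to\mathbb R$ *admissible* if it is continuous away from $0$, satisfies $|\sigma(t)|=O(1+|t|)$, and has second moment at most $1$ under the standard Gaussian law. Put
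$$\phi(v)=\sigma(Wv)/\sqrt n.$$
For $\sigma=\operatorname{sign}$, this is the $\ell_\infty$ attack scaled to unit length.

**Definition 3.1.** The energy explained by $B$ blocks of dimension $m$ is
$$\mathcal E_\nu(B,m)=\sup_{\substack{H_1,\dots,H_B\subset\mathbb R^n\\ \dim H_b\le m}}\ \mathbb E_{v\sim\nu}\max_b\|\Pi_{H_b}\phi(v)\|^2 .$$

For $\sigma=\operatorname{sign}$, the attack model of [1] requires $\mathcal E_\nu(B,m)=1$. Models that combine $s$ blocks at a time are covered by replacing $(B,m)$ with $(B^s,sm)$.

### 3.2 Two classifiers with a valid signal model

In both examples, class $y$ lies in a $k$-dimensional subspace $\mathcal S_y$ on which $W^\top$ is bijective. We can therefore specify the data through $z=W^\top x$. For $n\ge2k$, a generic choice makes $\mathcal V$ and the $\mathcal S_y$ intersect pairwise only at zero.

**Example 3.2 (linear classifier).** There are $k$ classes, the output is $z$, and the loss is $\|z-e_y\|^2$. In class $y$, let $z=e_y+v/2$ with $v$ uniform on $\mathbb S$. Every clean point is classified correctly, and there is only one linear region. In each class, $\nu$ is uniform on $\mathbb S$.

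**Example 3.3 (ReLU network).** Let $k$ be even. There are two classes, the loss is logistic, and the output is
$$\sum_{j\le k/2}|z_j|-\sum_{j>k/2}|z_j|.$$
This network has $2k$ ReLU units and $2^k$ linear regions. The coordinates of $z$ are independent centered Gaussians, with variance $4$ on the half that favors the true class and variance $1$ on the other half. The clean accuracy tends to one. In each class, $\nu$ is uniform on $\{\pm1/\sqrt k\}^k$.

## 4 The exact limit of the attack model

Let $a_j$ be the square of the $j$th coefficient of $\sigma$ in the orthonormal Hermite basis, and let $f(t)=\sum_ja_jt^j$. For a standard Gaussian vector $w$ and $v,v'\in\mathbb S$,
$$\mathbb E\,\sigma(\langle w,v\rangle)\sigma(\langle w,v'\rangle)=f(\langle v,v'\rangle).$$
For the sign, $f=\frac2\pi\arcsin$.

**Definition 4.0.** For an integer $d\ge0$ and $q\in[0,1]$, the *energy profile* is
$$T_d(q)=\sum_ja_j\beta_j(q),\qquad \beta_j(q)=\sum_{i\le\min(d,j)}\binom ji q^{j-i}(1-q)^i .$$

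The profile is continuous and nondecreasing, and $T_d(1)=f(1)\le1$. For $q<1$, it is the Taylor polynomial of $f$ at $q$, evaluated at $1$:
$$T_d(q)=\sum_{i=0}^d\frac{f^{(i)}(q)}{i!}(1-q)^i .$$

### 4.1 Reduction to vector quantization

**Theorem 4.1.** Fix an admissible $\sigma$, an integer $d\ge0$ and $\eta>0$. There are $C,\theta>0$, depending only on these, such that the following holds. If $m\ge1$ and $n\ge C(m+k)\log^3k$, then both statements below are true with probability at least $1-Ce^{-k}$ over $W$.

(a) For every subspace $H\subset\mathbb R^n$ of dimension at most $m$, there is a set $U\subset\mathbb S$ with $|U|\le k\exp(Cm^{1/(d+1)})$ such that
$$\|\Pi_H\phi(v)\|^2\le\max_{u\in U}T_d(\langle u,v\rangle^2)+\eta\qquad\text{for all }v\in\mathbb S .$$

(b) Suppose $m\ge\binom{k-1+d}{d}$. For every $u\in\mathbb S$, every $t\in[-1,1]$ and every probability measure $\mu$ on the band $\{v\in\mathbb S:|\langle u,v\rangle-t|\le\theta\}$, some subspace $H$ of dimension at most $m$ satisfies
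$$\mathbb E_{v\sim\mu}\|\Pi_H\phi(v)\|^2\ge T_d(t^2)-\eta .$$

Some condition on $n$ is needed, since a block of dimension $n$ explains everything. For $m\ge k$, ours exceeds this trivial threshold by a factor $O(\log^3k)$.

The theorem compares dictionaries with the quantization problem
$$\mathcal Q_{\nu,d}(M)=\sup_{U\subset\mathbb S,\ |U|\le M}\ \mathbb E_{v\sim\nu}\max_{u\in U}T_d(\langle u,v\rangle^2).$$

**Corollary 4.2.** On the event of Theorem 4.1, simultaneously for all $\nu$ and $B$,
$$\mathcal E_\nu(B,m)\le\mathcal Q_{\nu,d}\big(Bk\,e^{Cm^{1/(d+1)}}\big)+\eta .$$
If $m\ge\binom{k-1+d}{d}$, then also $\mathcal E_\nu\big(2\lceil1/\theta\rceil B,\ m\big)\ge\mathcal Q_{\nu,d}(B)-\eta$.

For $\binom{k-1+d}{d}\le m=o(k^{d+1})$, the two problems thus agree up to an error $\eta$ and a factor $e^{o(k)}$ in the number of blocks.

### 4.2 The exact tradeoff

For $0\le t<1$, define
$$I(t)=\begin{cases}-\frac12\log(1-t^2)&\text{in Example 3.2},\\[2pt] \frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)&\text{in Example 3.3},\end{cases}$$
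and let $t_R=\sup\{t\in[0,1):I(t)\le R\}$. In Example 3.2, $t_R^2=1-e^{-2R}$. In Example 3.3, $t_R<1$ exactly when $R<\log2$.

**Theorem 4.3.** Take either example, and fix an admissible $\sigma$, an integer $d\ge0$ and $R\ge0$. Let $k\to\infty$ with
$$\log B=Rk+o(k),\qquad \binom{k-1+d}{d}\le m=o(k^{d+1}),\qquad (m+k)\log^3k=o(n).$$
Then, in probability over $W$,
$$\mathcal E_\nu(B,m)\longrightarrow T_d(t_R^2).$$
Moreover, for each $\eta>0$ there is $c>0$ such that, with probability tending to one, every choice of $B$ subspaces of dimension at most $m$ satisfies
$$\nu\Big\{v:\max_b\|\Pi_{H_b}\phi(v)\|^2>T_d(t_R^2)+\eta\Big\}\le e^{-ck}.\tag{1}$$
The bound (1) does not require the lower bound on $m$.

| Number of blocks | $d=0$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| $e^{o(k)}$ | 0 | 0.637 | 0.637 | 0.743 |
| $2^{k/2}$ | 0.333 | 0.701 | 0.762 | 0.803 |
| $2^{k}$ | 0.540 | 0.781 | 0.832 | 0.860 |

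*Table 1: The limit in Theorem 4.3 for $\ell_\infty$ attacks on the linear classifier.*

For the sign, $T_1(0)=T_2(0)=2/\pi$. The $\ell_2$ subspace attains this value, because
$$\|\Pi_{\mathcal V}\phi(v)\|^2\ge\frac{\|Wv\|_1^2}{n\|Wv\|^2}\longrightarrow\frac2\pi .$$
Also $T_d(q)<1$ for every $q<1$, since infinitely many $a_j$ are positive. Hence (1) gives the following.

**Corollary 4.4.** In Example 3.3, fix $\alpha\in(0,1)$ and $d\ge1$, and let $k^d\log^3k=o(n)$. There is $c>0$ such that the following holds with probability tending to one. For any $2^{(1-\alpha)k}$ subspaces of dimension at most $k^d$, all but an $e^{-ck}$ fraction of the $\ell_\infty$ attacks are at distance at least $c\|\delta_\infty\|$ from their union.

One line per linear region fits these attacks exactly. No dictionary with blocks of polynomial dimension improves on the exponential rate of this lookup table.

**Remark 4.5 (Gaussian weights are nearly the worst case).** For an arbitrary matrix $W$, the vectors $\operatorname{sign}(Wv)$ form a class of VC dimension at most $k$. By Haussler's theorem [18], they have a cover of size at most $e(k+1)(2e/\varepsilon)^k$ at relative Hamming distance $\varepsilon$. So $(C/\varepsilon)^k$ lines always leave at most $\varepsilon$ of the energy unexplained.

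In Example 3.2, expanding $\arcsin$ at $1$ gives
$$1-T_d(1-e^{-2R})\sim\frac{2\sqrt2}{\pi}\,4^{-d}\binom{2d}{d}\,e^{-R}\qquad(R\to\infty).$$
For small fixed $\varepsilon$ and large $k$, it follows that $(c_d/\varepsilon)^k$ blocks are necessary even at dimension $k^d$.

## 5 Theoretical analysis of the block-sparse detector

The regularized program of [1] is
$$\min_c\ \frac12\Big\|x'-\sum_b\mathbf D[b]c[b]\Big\|^2+\lambda\sum_b\|c[b]\|,\qquad\lambda>0.\tag{2}$$
We allow arbitrary matrices as blocks, so unequal penalties can be absorbed by rescaling.

Fix a class $y$ in either example, and let $\mathcal S=\mathcal S_y+\mathcal V$. Assume that the signal block $\mathbf D_s$ of this class spans $\mathcal S_y$, that its $\ell_2$ block $\mathbf D_2$ spans $\mathcal V$, and that any other $\ell_2$ blocks have columns in $\mathcal V$. Call all remaining blocks *competing*. They include every $\ell_\infty$ block.

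**Definition 5.1.** The dictionary *certifies $\ell_2$ with margin* $\kappa\in(0,1]$ if, for every competing $b$ and every $w\in\mathcal S$,
$$\|\mathbf D[b]^\top w\|\le(1-\kappa)\max\{\|\mathbf D_s^\top w\|,\|\mathbf D_2^\top w\|\}.\tag{3}$$

Each recovery condition of [1, Theorems 5.5 and 5.8] asks that a covering radius $\gamma$ be smaller than an angular distance $\vartheta$. For the pair $(\mathbf D_s,\mathbf D_2)$, either condition implies (3) with $\kappa=1-\cos\vartheta/\cos\gamma$. Indeed, the proof of [1, Lemma A.3] gives this bound at the extreme points of the set where the maximum in (3) is at most one. Convexity and homogeneity extend it to $\mathcal S$.

**Theorem 5.2.** Take either example, let $k\to\infty$, and fix $\kappa,\lambda_0>0$.

(a) Suppose $\log B=o(k)$, $m=o(k^3)$ and $(m+k)\log^3k=o(n)$. There is $c>0$ such that the following holds with probability tending to one. Take any dictionary with at most $B$ blocks, each of rank at most $m$, that certifies $\ell_2$ with margin $\kappa$. Let $\rho>0$ bound the operator norms of its competing blocks, and let $\lambda\ge\lambda_0\rho\,\epsilon\sqrt n$. Then for all but an $e^{-ck}$ fraction of the points $x$ in class $y$, every minimizer of (2) at $x'=x+\delta_\infty$ vanishes on every competing block.

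(b) Suppose $k^3\log^3k=o(n)$. With probability tending to one, there is a subspace $H$ of dimension at most $\binom{k+2}3$, orthogonal to $\mathcal V$ and to all class subspaces, with the following property. Take signal blocks inside the class subspaces, $\ell_2$ blocks inside $\mathcal V$, and one $\ell_\infty$ block equal to $\rho$ times an orthonormal basis of $H$. For $\lambda\le0.3\,\rho\,\epsilon\sqrt n$, this block is active on a $1-o(1)$ fraction of the $\ell_\infty$ attacks and on no $\ell_2$ attack.

Since $\epsilon\sqrt n=\|\delta_\infty\|$, part (a) allows the penalty to be any fixed fraction of the scale of the attack. The support of the solution then reports an $\ell_2$ attack or no attack. The block in (b) is orthogonal to $\mathcal S$, so it does not affect the margin. Thus $o(k^3)$ cannot be replaced by $O(k^3)$ in (a).

## 6 Conclusion

On networks with a Gaussian first layer, designing a dictionary for $\ell_\infty$ attacks amounts to quantizing the gradient, and the block dimension enters through the order of a Taylor polynomial. This gives the exact limit of the attack model and a sharp cubic threshold for the regularized detector.

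The results concern one-step attacks and subspace models. They do not exclude detection by other statistics, such as the size of the residual. We have not treated trained first layers, iterated attacks, or the transition windows $m\sim\alpha k^d$ with $0<\alpha<1/d!$.

## Appendix A: Theoretical Results

For a square-integrable random vector $X$ in a real separable Hilbert space, put
$$\Lambda(X)=\sup_{\dim H\le m}\mathbb E\|\Pi_HX\|^2 .$$
We use four elementary facts.

- **(F1)** $\Lambda^{1/2}$ is a seminorm, and $\Lambda(X)\le\mathbb E\|X\|^2$.
- **(F2)** $\Lambda(X)$ is the sum of the $m$ largest eigenvalues of $\mathbb E\,X\otimes X$. It is invariant under linear isometries. If $X$ is uniform on $N$ vectors, one may use their Gram matrix divided by $N$ instead.
- **(F3)** $\Lambda(\bigoplus_jX_j)\le\sum_j\Lambda(X_j)$. This holds because $H$ lies in the direct sum of its coordinate projections.
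- **(F4)** $|\Lambda(X)-\Lambda(Y)|\le\sqrt m\,\|\mathbb E\,X\otimes X-\mathbb E\,Y\otimes Y\|_{\rm HS}$. In particular, $\Lambda(X)^2\le m\,\mathbb E\langle X,X'\rangle^2$ for an independent copy $X'$.

Define
$$\psi(v)=\bigoplus_{j\ge0}\sqrt{a_j}\,v^{\otimes j},\qquad\text{so that}\quad\langle\psi(v),\psi(v')\rangle=f(\langle v,v'\rangle).$$
The following proposition lets us replace $\phi$ by $\psi$. It is proved in Appendix B.

**Proposition A.1.** For every admissible $\sigma$ and $\eta>0$, there is $C$ such that the following holds when $n\ge C(m+k)\log^3k$. With probability at least $1-Ce^{-k}$ over $W$, simultaneously for all laws of $v$ on $\mathbb S$,
$$|\Lambda(\phi(v))-\Lambda(\psi(v))|\le\eta .$$

Expand $(x+y)^{\otimes j}$ into its $2^j$ terms, and let $P_j(x,y)$ be the sum of the terms with at most $d$ factors $y$. On $\|x\|,\|y\|\le2$, the map $P_j$ is bounded and Lipschitz, with constants depending only on $j$. If $x\perp y$, the $2^j$ terms are mutually orthogonal. Hence, for $u,v\in\mathbb S$ and $t=\langle u,v\rangle$,
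$$\langle v^{\otimes j},P_j(tu,v-tu)\rangle=\|P_j(tu,v-tu)\|^2=\beta_j(t^2).\tag{4}$$

### A.1 Proof of Theorem 4.1(a)

The main step is to observe $v$ through a weak Gaussian channel. After this observation, a subspace of dimension $m$ captures almost none of the terms of degree greater than $d$ in the estimation error.

**Lemma A.2.** For each $\eta>0$ there is $C_0=C_0(\sigma,d,\eta)$ with the following property. Let $v$ have any finitely supported law on $\mathbb S$, and let $Z\sim N(0,I_k)$ be independent of $v$. There are $0<s\le C_0m^{1/(d+1)}$ and a measurable map $u:\mathbb R^k\to\mathbb S$ such that, with $Y=\sqrt s\,v+Z$,
$$\Lambda(\psi(v))\le\mathbb E\,T_d(\langle u(Y),v\rangle^2)+\eta .$$

*Proof.* Let $s_0=Am^{1/(d+1)}$, where $A\ge1$ will be chosen last. Write
$$\bar v=\mathbb E[v\mid Y],\qquad\xi=v-\bar v,\qquad\Sigma=\operatorname{Cov}(v\mid Y).$$
If $s$ is drawn uniformly from $[s_0,2s_0]$ and revealed, then $s_0\,\mathbb E\Sigma^2\preceq\operatorname{Cov}(v)$. This is [12, Theorem 1, (1.6)] with $Q=I/s_0$. Taking traces, we can fix $s\in[s_0,2s_0]$ with $\mathbb E\|\Sigma\|_F^2\le1/s_0$.

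*Terms of low degree.* Let $u=\bar v/\|\bar v\|$, with $u=e_1$ if $\bar v=0$, and put $t=\langle u,v\rangle$. Then $tu-\bar v=\langle u,\xi\rangle u$. Since $u$ is a function of $Y$,
$$\mathbb E\|tu-\bar v\|^2=\mathbb E\,u^\top\Sigma u\le(\mathbb E\|\Sigma\|_F^2)^{1/2}\le A^{-1/2}.$$
By (4) and the Lipschitz bound on $P_j$,
$$\big(\mathbb E\|P_j(\bar v,\xi)\|^2\big)^{1/2}\le\big(\mathbb E\beta_j(t^2)\big)^{1/2}+C_jA^{-1/4}.\tag{5}$$

*Terms of high degree.* Conditioning the identity $Y=\sqrt s\,v+Z$ on $Y$ gives $\sqrt s\,\xi=\mathbb E[Z\mid Y]-Z$. By Jensen's inequality, for fixed $x$ and $p\ge2$,
$$\|\langle\xi,x\rangle\|_{L^p}\le2\sqrt{p/s}\,\|x\|.$$
Let $(\bar v',\xi')$ be an independent copy of $(\bar v,\xi)$. Since $\|\xi'\|\le2$,
$$\mathbb E\langle\xi,\xi'\rangle^{2d+2}\le\big(32(d+1)/s\big)^{d+1}.$$
Let $X$ be a term of $(\bar v+\xi)^{\otimes j}$ with $i\ge d+1$ factors $\xi$, and let $X'$ be the corresponding independent copy. Then
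$$|\langle X,X'\rangle|=|\langle\bar v,\bar v'\rangle|^{j-i}\,|\langle\xi,\xi'\rangle|^i\le4^j|\langle\xi,\xi'\rangle|^{d+1}.$$
By (F4),
$$\Lambda(X)^2\le C_{j,d}\,m\,s^{-(d+1)}\le C_{j,d}/A.\tag{6}$$

*Summation.* Combining (5), (6) and (F1) gives
$$\Lambda(v^{\otimes j})\le\mathbb E\beta_j(t^2)+C'_{j,d}A^{-1/4}.$$
Choose $J$ with $\sum_{j>J}a_j\le\eta/2$. Then choose $A$ so that the last error term is at most $\eta/2$ for all $j\le J$. The claim follows from (F3), since $\sum_ja_j\le1$ and $\Lambda(v^{\otimes j})\le1$. ∎

We now prove (a), with $5\eta$ in place of $\eta$. Assume $\eta<1$ and work on the event of Proposition A.1. Fix $H$, and let $h(v)=\|\Pi_H\phi(v)\|^2$, which is a bounded function.

By uniform continuity of $T_d$ and a volumetric net, we can partition $\mathbb S$ into at most $e^{C_1k}$ cells on which every function $T_d(\langle u,\cdot\rangle^2)$ varies by at most $\eta$. In each cell, choose a representative at which $h$ is within $\eta$ of its supremum on the cell. Say that $u$ *serves* a representative $v$ if
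$$T_d(\langle u,v\rangle^2)\ge h(v)-3\eta .$$
If every representative is served by some $u\in U$, then (a) holds with error $5\eta$.

Let $\mu$ be uniform on any nonempty set of representatives, and apply Lemma A.2 to $v\sim\mu$. Put
$$\Xi=T_d(\langle u(Y),v\rangle^2)-h(v).$$
Then $\Xi\le1$. Since $\mathbb Eh(v)\le\Lambda(\phi(v))$, Proposition A.1 and the lemma give $\mathbb E\,\Xi\ge-2\eta$. It follows that
$$\mathbb P(\Xi\ge-3\eta)\ge\frac{\eta}{1+3\eta}\ge\frac\eta4 .$$

With respect to $\mu\otimes N(0,I_k)$, the law of $(v,Y)$ has density $\exp(\sqrt s\langle v,y\rangle-s/2)$. The second moment of this density is $e^s$. By Cauchy–Schwarz, the event that $u(y)$ serves $v$ has probability at least $\eta^2e^{-s}/16$ under the product law. Hence a single vector $u(y)$ serves at least the fraction
$$p_0=\frac{\eta^2}{16}\exp\big(-C_0m^{1/(d+1)}\big)$$
of the chosen set.

Apply this repeatedly to the representatives not yet served. None remain after $\lceil(C_1k+1)/p_0\rceil$ rounds, which gives the stated bound on $|U|$. ∎

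### A.2 Proof of Theorem 4.1(b)

Choose $J$ with $\sum_{j>J}a_j\le\eta$. For $\zeta\in u^\perp$, define
$$\pi_t(\zeta)=\bigoplus_{j\le J}\sqrt{a_j}\,P_j(tu,\zeta).$$
This is a polynomial map of degree at most $d$ in $k-1$ variables. Its values therefore span a subspace $H'$ of dimension at most $\binom{k-1+d}{d}\le m$.

Write a point of the band as $v=t'u+\zeta$, with $\zeta\perp u$ and $|t'-t|\le\theta$. Then $\|\pi_t(\zeta)-\pi_{t'}(\zeta)\|\le C_J\theta$. Using $\pi_t(\zeta)\in H'$ and then (4),
$$\begin{aligned}\|\Pi_{H'}\psi(v)\|^2&\ge2\langle\psi(v),\pi_t(\zeta)\rangle-\|\pi_t(\zeta)\|^2\\&\ge\sum_{j\le J}a_j\beta_j(t'^2)-C'_J\theta\\&\ge T_d(t^2)-\eta-C''_J\theta .\end{aligned}$$
Choose $\theta\le\eta/C''_J$. For $v\sim\mu$, Proposition A.1 gives $\Lambda(\phi(v))\ge T_d(t^2)-3\eta$. The supremum defining $\Lambda(\phi(v))$ is attained by (F2). Rescaling $\eta$ completes the proof. ∎

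### A.3 Proof of Corollary 4.2

For the upper bound, take the union of the $B$ sets given by Theorem 4.1(a).

For the lower bound, fix $U$ with $|U|\le B$. Assign to each $v$ a vector $u\in U$ maximizing $\langle u,v\rangle^2$. Round $\langle u,v\rangle$ away from zero to a point $t$ of the grid
$$\{\pm\min(1,i\theta):1\le i\le\lceil1/\theta\rceil\}.$$
The pairs $(u,t)$ partition $\mathbb S$ into at most $2\lceil1/\theta\rceil B$ cells. Each cell lies in a band, and on it $T_d(t^2)\ge T_d(\langle u,v\rangle^2)$. Apply Theorem 4.1(b) to $\nu$ conditioned on each cell of positive mass, and average. ∎

### A.4 Proof of Theorem 4.3

In both examples, $I$ is continuous and strictly increasing, with $I(0)=0$. For fixed $t\in(0,1)$ we have, uniformly in $u\in\mathbb S$,
$$\nu\{v:\langle u,v\rangle\ge t\}\le e^{-kI(t)+o(k)}.\tag{7}$$
A matching lower bound holds when $u$ is in the support of $\nu$.

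On the sphere, both bounds follow from the density of $\langle u,v\rangle$, which is proportional to $(1-t^2)^{(k-3)/2}$. On the cube, the lower bound is the usual binomial estimate. For the upper bound, concavity of $x\mapsto\log\cosh\sqrt x$ gives
$$\mathbb E\,e^{\tau k\langle u,v\rangle}=\prod_i\cosh(\tau\sqrt k\,u_i)\le(\cosh\tau)^k,$$
and Chernoff's bound yields (7).

*Upper bound.* Apply Theorem 4.1(a), with error $\eta/2$, to each block. The union $U$ of the resulting sets has size at most $e^{Rk+o(k)}$, because $m^{1/(d+1)}=o(k)$. If $t_R=1$, the set in (1) is empty.

Otherwise choose $t\in(t_R,1)$ with $T_d(t^2)\le T_d(t_R^2)+\eta/2$. Every $v$ in the set in (1) has $|\langle u,v\rangle|\ge t$ for some $u\in U$. Since $I(t)>R$, the bound (7) and a union bound prove (1).

Part (a), applied to the line through $\phi(v)$, also shows that $\|\phi(v)\|^2\le1+\eta$ for all $v$. Therefore $\mathcal E_\nu(B,m)\le T_d(t_R^2)+\eta+o(1)$.

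*Lower bound.* Let $\theta$ be given by Theorem 4.1(b). We claim that some set $U$ with $|U|\le B$ satisfies
$$\nu\Big\{v:\big|\max_{u\in U}\langle u,v\rangle-t_R\big|\le\theta\Big\}=1-o(1).\tag{8}$$
If $R=0$, any single vector works by (7).

If $R>0$, choose $t$ with $\max(0,t_R-\theta)<t<t_R$, and draw $B$ independent vectors from $\nu$. For $v$ in the support of $\nu$, the probability that none has inner product at least $t$ with $v$ is at most $\exp(-Be^{-kI(t)-o(k)})=o(1)$. Fix a draw for which such points $v$ have mass $o(1)$. By (7), the points whose maximum exceeds $t_R+\theta$ also have mass $o(1)$. This proves (8).

Split the set in (8) according to the maximizing $u$, and apply Theorem 4.1(b) with $t=t_R$ to each conditional law. This gives $\mathcal E_\nu(B,m)\ge T_d(t_R^2)-\eta-o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 5.2

Let $\sigma_\perp(t)=\operatorname{sign}(t)-\sqrt{2/\pi}\,t$, and let $\phi_\perp(v)=\sigma_\perp(Wv)/\sqrt n$. This nonlinearity is admissible, with
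$$f(t)=\tfrac2\pi(\arcsin t-t),\qquad T_2(0)=0,\qquad T_3(0)=\tfrac1{3\pi}.$$
Moreover,
$$\delta_\infty-\epsilon\sqrt n\,\phi_\perp(v)\in\mathcal V.\tag{9}$$

*(a)* For each competing block, let $H_b=\mathcal S+\operatorname{range}\mathbf D[b]$. Its dimension is at most $m+2k=o(k^3)$. Apply (1) to $\sigma_\perp$ with $d=2$ and $R=0$. Outside a set of mass $e^{-ck}$,
$$\max_b\|\Pi_{H_b}\phi_\perp(v)\|<\kappa\lambda_0.\tag{10}$$

Fix a test point satisfying (10). Solve (2) using only the blocks that are not competing, and let $r$ be the residual. Optimality gives $\|\mathbf D_s^\top r\|\le\lambda$ and $\|\mathbf D_2^\top r\|\le\lambda$. By (3), every competing block satisfies
$$\|\mathbf D[b]^\top\Pi_{\mathcal S}r\|\le(1-\kappa)\lambda .$$

Both $x$ and the fitted vector lie in $\mathcal S$. By (9), $(I-\Pi_{\mathcal S})r=\epsilon\sqrt n\,(I-\Pi_{\mathcal S})\phi_\perp(v)$. Since $\mathbf D[b]^\top(I-\Pi_{\mathcal S})=\mathbf D[b]^\top(\Pi_{H_b}-\Pi_{\mathcal S})$, the bound (10) gives
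$$\|\mathbf D[b]^\top(I-\Pi_{\mathcal S})r\|\le\rho\,\epsilon\sqrt n\,\|\Pi_{H_b}\phi_\perp(v)\|<\kappa\lambda .$$

Thus $\|\mathbf D[b]^\top r\|<\lambda$ for every competing block, and the restricted solution solves the full problem. All minimizers have the same residual, by strict convexity of the squared norm. A nonzero block would require $\|\mathbf D[b]^\top r\|=\lambda$. Every minimizer therefore vanishes on the competing blocks.

*(b)* Apply Theorem 4.3 to $\sigma_\perp$ with $d=3$ and $B=1$. It gives a subspace $H_0$ of dimension at most $\binom{k+2}3$ with
$$\mathbb E\|\Pi_{H_0}\phi_\perp(v)\|^2\ge\tfrac1{3\pi}-o(1).$$
Let $\mathcal S'$ be the sum of $\mathcal V$ and all class subspaces, so that $\dim\mathcal S'\le k^2+k$. Let $H$ be the orthogonal complement of $\mathcal S'$ in $H_0+\mathcal S'$. Then $\dim H\le\dim H_0$, and
$$\|\Pi_H\phi_\perp(v)\|^2\ge\|\Pi_{H_0}\phi_\perp(v)\|^2-\|\Pi_{\mathcal S'}\phi_\perp(v)\|^2 .$$

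These quantities are uniformly bounded, as noted in Section A.4. By (1) with $d=2$, the last term has mean $o(1)$. So the left side has mean at least $\frac1{3\pi}-o(1)$. By (1) with $d=3$, it is at most $\frac1{3\pi}+o(1)$ in probability. It therefore converges to $\frac1{3\pi}$ in probability.

Since $H$ is orthogonal to all other blocks, the objective (2) separates. The $\ell_\infty$ block is active exactly when $\rho\|\Pi_Hx'\|>\lambda$. For an $\ell_2$ attack, $\Pi_Hx'=0$. For an $\ell_\infty$ attack, (9) gives
$$\frac{\|\Pi_Hx'\|}{\epsilon\sqrt n}\longrightarrow\frac1{\sqrt{3\pi}}>0.3$$
in probability. ∎

## Appendix B: Passing to Finite Input Dimension

We write $\|\cdot\|_*$ for the nuclear norm and $\circ$ for the entrywise product. We use three standard estimates.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
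- $\|W\|_{\rm op}\le\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$.
- With probability at least $1-e^{-k}$, the empirical measure of the rows of $W$ is within $C\sqrt{k/n}$ of the Gaussian measure on every affine halfspace. This is the Vapnik–Chervonenkis bound.

### B.1 A uniform bound for Fourier features

For $\Theta\in\mathbb R^{N\times n}$, define
$$K(\Theta)=\frac1{nN}\,e^{\mathrm i\Theta}(e^{\mathrm i\Theta})^*,$$
where the exponential is entrywise. The matrix $e^{\mathrm i\Theta}/\sqrt{nN}$ has Frobenius norm one, so
$$\|K(\Theta)-K(\Theta')\|_*\le\frac{2\|\Theta-\Theta'\|_F}{\sqrt{nN}}.\tag{11}$$
For $X\in\mathbb R^{N\times k}$ with rows $x_a$, let $\Gamma(X)_{ab}=e^{-\|x_a-x_b\|^2/2}$. If $W'$ is an independent copy of $W$, then
$$\mathbb E_{W'}K(\Theta+XW'^\top)=K(\Theta)\circ\Gamma(X).\tag{12}$$
The matrix $\Gamma(X)$ is positive semidefinite with unit diagonal. Entrywise multiplication by it preserves positivity and trace. Splitting into positive and negative parts shows that it does not increase the nuclear norm of a Hermitian matrix.

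**Lemma B.1.** For $\omega_0\ge1$ and $\eta\in(0,1)$, there is $C$ such that the following holds when $n\ge C(N+k)\log^3k$. With probability at least $1-2e^{-k}$,
$$\|K(XW^\top)-\Gamma(X)/N\|_*\le\eta\qquad\text{for all }X\text{ with }\|X\|_F\le\omega_0\sqrt N.$$

*Proof.* We split $X$ by its singular values. A piece of rank $r$ has $O((N+k)r)$ parameters, and its small operator norm improves concentration by the same factor $r$.

*Decomposition.* Let $L=\lceil\log_2(k+1)\rceil$. Write $X=X_1+\dots+X_L$, where $X_j$ collects the terms of the singular value decomposition with index in $[2^{j-1},2^j)$, in decreasing order of singular value. Define
$$\Delta(A_0,A_1)=K\big((A_0+A_1)W^\top\big)-K(A_0W^\top)\circ\Gamma(A_1).$$
Let $X_{<j}$ and $X_{>j}$ denote the partial sums. The row spaces of the pieces are orthogonal, so $\Gamma(X_j+X_{>j})=\Gamma(X_j)\circ\Gamma(X_{>j})$. Telescoping gives
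$$K(XW^\top)-\Gamma(X)/N=\sum_{j=1}^L\Delta(X_{<j},X_j)\circ\Gamma(X_{>j}).\tag{13}$$

For $r=2^{j-1}$, the pair $(X_{<j},X_j)$ belongs to the set $\mathcal P_r$ of pairs $(A_0,A_1)$ satisfying
$$A_0A_1^\top=0,\qquad\operatorname{rank}A_i\le r,\qquad\|A_i\|_F\le\omega_0\sqrt N,\qquad\|A_1\|_{\rm op}\le\omega_0\sqrt{N/r}.$$
Put $\tau=\eta/(3L)$. By (13), it suffices to show that $\|\Delta\|_*\le3\tau$ on each $\mathcal P_r$.

*A fixed pair.* The matrices $A_0W^\top$ and $A_1W^\top$ are independent. By (12), $\Delta(A_0,A_1)$ has the same law as
$$K(A_0W^\top+A_1W'^\top)-\mathbb E_{W'}K(A_0W^\top+A_1W'^\top).$$
Given $W$, this is the centered average of $n$ independent rank-one projections. Its expected squared Frobenius norm is at most $1/n$. Its expected nuclear norm is therefore at most $\sqrt{N/n}$, which is at most $\tau$ for large $C$.

By (11), the nuclear norm is $2\omega_0/\sqrt{rn}$-Lipschitz in $W'$. Hence
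$$\mathbb P\big(\|\Delta(A_0,A_1)\|_*>2\tau\big)\le\exp\Big(-\frac{\tau^2rn}{8\omega_0^2}\Big).\tag{14}$$

*All pairs.* Give $\mathcal P_r$ the metric $(\|A_0-A_0'\|_F+\|A_1-A_1'\|_F)/\sqrt N$. With probability at least $1-e^{-k}$, we have $\|W\|_{\rm op}\le3\sqrt n$. On this event, (11) and (12) show that $\Delta$ is $12$-Lipschitz from this metric to the nuclear norm.

A matrix of rank at most $r$ is the product of an $N\times r$ matrix of operator norm at most one and an $r\times k$ matrix of the same Frobenius norm as the product. Volumetric nets for the factors give a cover of $\mathcal P_r$. Moving its centers into $\mathcal P_r$, we obtain a $\tau/12$-net of size at most $(C_2\omega_0/\tau)^{2(N+k)r}$, where $C_2$ is absolute.

By (14), the bound $2\tau$ fails somewhere on this net with probability at most
$$\exp\Big(r\Big[2(N+k)\log\frac{C_2\omega_0}\tau-\frac{\tau^2n}{8\omega_0^2}\Big]\Big)\le e^{-2kr},$$
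provided $C$ is large. The sum over $r=1,2,4,\dots$ is at most $e^{-k}$. The Lipschitz bound then gives $\|\Delta\|_*\le3\tau$ on every $\mathcal P_r$. ∎

### B.2 Proof of Proposition A.1

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. By (F2), we may identify $\psi(v)$ with $\sigma(\langle\cdot,v\rangle)\in L^2(\gamma_k)$, since the inner products agree.

Fix $\alpha\in(0,1)$. By uniqueness of the Fourier transform, trigonometric polynomials with real frequencies are dense in $L^2(\gamma_1)$. Choose a real-valued one,
$$\sigma_0(t)=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega t},\qquad\|\sigma-\sigma_0\|_{L^2(\gamma_1)}\le\alpha,$$
with $\Omega$ finite. Define $\phi_0$ and $\psi_0$ from $\sigma_0$. Both are bounded in norm by $M=\sup|\sigma_0|$.

*Step 1: replacing $\sigma$ by $\sigma_0$.* Clearly $\|\psi(v)-\psi_0(v)\|\le\alpha$. We claim that if $n/k$ is large enough in terms of $\sigma$ and $\sigma_0$, then with probability at least $1-2e^{-k}$,
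$$\|\phi(v)-\phi_0(v)\|\le2\alpha\qquad\text{for all }v\in\mathbb S.\tag{15}$$
By the standard estimates, for every $v$ the empirical law of the entries of $Wv$ is within $O(\sqrt{k/n})$ of $\gamma_1$ in Kolmogorov distance. Its second moment is at most $1+O(\sqrt{k/n})$.

Consider any sequence of laws satisfying these two bounds with errors tending to zero. It converges weakly to $\gamma_1$, and by lower semicontinuity its second moments converge to $1$. Thus $t^2$ is uniformly integrable along the sequence. The function $(\sigma-\sigma_0)^2$ is continuous away from zero and is $O(1+t^2)$, so its integrals converge to a number at most $\alpha^2$. Hence the integral is at most $4\alpha^2$ once the two errors are small enough, which proves (15).

*Step 2: uniform laws on $N$ points.* Choose $N=\lceil C_3m\rceil$ with $2M^2\sqrt{m/N}\le\alpha^2$. Given $v_1,\dots,v_N\in\mathbb S$, let $X$ have the $N|\Omega|$ rows $\omega v_a$. Put $Q=I_N\otimes c^\top$, where $c=(c_\omega)$. After division by $N$, the Gram matrices of the vectors $\phi_0(v_a)$ and $\psi_0(v_a)$ are, respectively,
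$$|\Omega|\,Q\,K(XW^\top)\,Q^*\qquad\text{and}\qquad|\Omega|\,Q\,\frac{\Gamma(X)}{N|\Omega|}\,Q^* .$$
Here $\|Q\|_{\rm op}=\|c\|$. By Lemma B.1, these matrices differ by at most $\alpha^2$ in nuclear norm, simultaneously for all $v_1,\dots,v_N$. By (F2), the values of $\Lambda$ for $\phi_0$ and $\psi_0$ then differ by at most $\alpha^2$ under every uniform law on $N$ points, with repetitions allowed.

*Step 3: arbitrary laws.* Fix $W$ in the events above. Given any law of $v$, draw $N$ independent points from it. For each of $\phi_0$ and $\psi_0$, the empirical second-moment operator is within $M^2/\sqrt N$ of the true one in expected Hilbert–Schmidt norm.

By (F4), some sample changes the two values of $\Lambda$ by at most $2M^2\sqrt{m/N}\le\alpha^2$ in total. With Step 2, this gives
$$|\Lambda(\phi_0(v))-\Lambda(\psi_0(v))|\le2\alpha^2 .$$
By (F1) and Step 1,
$$|\Lambda(\phi(v))^{1/2}-\Lambda(\psi(v))^{1/2}|\le2\alpha+\sqrt2\,\alpha+\alpha\le5\alpha .$$
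Since $\Lambda(\psi(v))\le1$, the two values of $\Lambda$ differ by at most $35\alpha$. Taking $\alpha\le\eta/35$ completes the proof. ∎
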